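# Minimax estimation of stochastic interventional (in)direct effects with multivariate mediators and intermediate confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic interventional (in)direct effects accommodate continuous exposures and confounders affected by exposure. Their estimation theory rests on sufficient conditions for nuisance estimators, and these become severe when the mediator and the intermediate confounder are both multivariate. We determine how well the effects of an exponential tilt can be estimated by any method. Suppose that the outcome regression has Hölder smoothness $\alpha$ and that the dependence among covariates, exposure, confounder and mediator has smoothness $\beta$. Their marginal densities need not be smooth. Let $d$ be their total dimension, and $d_V$ that of the covariates and exposure. Efficient estimation is possible when $\alpha+\beta>d/2$ and $\beta>d_V/4$, and root-$n$ estimation is impossible when either inequality is strictly reversed. Below these thresholds we give an explicit minimax exponent. It is exact whenever $\alpha\le2\beta$, and more generally under a side condition that we show cannot be weakened. Two of its five terms are the cost of rough marginal densities. That cost depends on the dimension of the largest single variable, and it vanishes when the dimensions are balanced.

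## 1 Introduction

Questions about mechanism rarely involve a single intermediate measurement. A treatment may act through a panel of symptoms, whose relationship with the outcome is confounded by a second panel of early responses to the treatment. An investigator then needs to know how accurately direct and indirect effects can be learned, and which variables make the problem hard.

Interventional effects (VanderWeele et al., 2014) remain identified in this setting, and Díaz et al. (2021) developed their efficiency theory. Miles (2023) discusses the limits of their mechanistic interpretation. Hejazi et al. (2020) combined these effects with stochastic interventions on the exposure (Kennedy, 2019; Díaz and Hejazi, 2020). Their estimators are designed for a mediator or a confounder of low dimension, and they left the case in which both are of high dimension for future work. Rudolph et al. (2024) and R. Liu et al. (2024) have since given practical estimators for multivariate mediators and confounders. These methods are justified by conditions on products of nuisance errors, which do not say what the best estimator can achieve. The minimax bounds of Schindl et al. (2024) and Huang et al. (2026) address a different question, the dependence of the risk for a total effect on the size of the tilt.

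A related literature studies smooth functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Robins et al. (2008, 2009, 2017) obtained the minimax rate for a treatment-specific mean when the design density is sufficiently smooth. L. Liu et al. (2017) removed that requirement in the root-$n$ regime. We use several ideas from this work:

- expansion of an inverse Gram matrix about an empirical one (L. Liu et al., 2017);
- a separate subsample for each nuisance function (Newey and Robins, 2018);
- truncation across resolution levels (Kerkyacharian and Picard, 1996; Tchetgen et al., 2008; Robins et al., 2017);
- mixtures with correlated signs (Robins et al., 2009) and moment matching (Lepski et al., 1999; Zeng et al., 2024).

In the present work we give what is, to our knowledge, the first minimax theory over smoothness classes for the effects of Hejazi et al. (2020). We find the threshold for efficient estimation at all smoothness levels. We also find the minimax exponent below it, outside one explicit region. The interventional structure enters in two ways. It creates a second source of error, which involves only the dimension of the covariates and exposure. It also lets the regression design be expressed relative to a product measure, whose Gram matrices factor. These matrices can therefore be inverted on grids with far more cells than observations, even when the marginal densities are arbitrarily rough.

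## 2 Mediation analysis under smoothness constraints

We observe $n$ independent copies of $O=(W,A,L,Z,Y)\sim P$. Here $W$ denotes covariates, $A$ the exposure, $L$ intermediate confounders, $Z$ mediators, and $Y\in[0,1]$ the outcome. We call $W,A,L,Z$ the *blocks*. Block $b$ takes values either in $[0,1]^{d_b}$ or in a finite set with at least two points, in which case $d_b=0$. Densities are taken relative to uniform probability measures. Write

$$X=(W,A,L,Z),\qquad V=(W,A),\qquad d=\sum_b d_b\ge1,\qquad d_V=d_W+d_A .$$

Let $m(x)=E(Y\mid X=x)$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $P$.

### 2.1 Stochastic Interventional Effects

Fix $\delta$, and put $t(a)=\exp(\delta^\top a)$ and $\nu(w)=1/E\{t(A)\mid W=w\}$. The exponential tilt of the exposure density $g$ is $g_\delta(a\mid w)=\nu(w)t(a)g(a\mid w)$. For binary $A$ this is an incremental propensity score intervention. With $V_1=V$ and $V_2=W$, define

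$$\theta_{j,\delta}=E\Big\{\nu(W)t(A)\iint m(V,l,z)\,dP(l\mid V)\,dP(z\mid V_j)\Big\},\qquad j=1,2. \tag{1}$$

Under the causal assumptions of Hejazi et al. (2020, Theorem 1), the direct and indirect effects are

$$\psi_D=\theta_{1,0}-\theta_{2,\delta},\qquad \psi_I=\theta_{2,\delta}-\theta_{1,\delta}.$$

Our results concern these statistical parameters.

### 2.2 The Statistical Model

Fix any set $\mathcal R$ of blocks, which we call *rough*. Let $q_b$ be the marginal density of block $b$ if $b\in\mathcal R$, and let $q_b=1$ otherwise. Put $q=\prod_bq_b$ and $d\mu=q\,dx$, and write the density of $X$ as $p=\rho q$. Let $\|\cdot\|_\gamma$ be the usual Hölder norm of order $\gamma$ in the continuous coordinates. For fixed $\alpha,\beta>0$ and $\Lambda\ge2$, the model $\mathcal M$ consists of the laws satisfying two assumptions.

**A1 (Positivity).** The functions $\rho$ and $q_b$ take values in $[\Lambda^{-1},\Lambda]$.

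**A2 (Smoothness).** $\|m\|_\alpha\le\Lambda$ and $\|\rho\|_\beta\le\Lambda$.

The choice $\mathcal R=\{W\}$ gives the conventional model: the conditional densities of $A$, $L$ and $Z$ are smooth, and the covariate density need not be. When every block is rough, only the dependence between blocks is smooth.

For a set $S$ of blocks, let $\rho_S$ be the integral of $\rho$ against $\mu$ over the other blocks. Let $\tau(w)=\int t\rho\,d\mu_{ALZ}$. Then

$$\theta_{j,\delta}=\int mQ_j\,d\mu,\qquad Q_1=\frac{(t\rho_{WAL})\,\rho_{WAZ}\,\rho_W}{\rho_{WA}\,\tau},\qquad Q_2=\frac{(t\rho_{WAL})\,\rho_{WZ}}{\tau}. \tag{2}$$

Every factor of $Q_j$ is $\beta$-Hölder and bounded away from zero.

## 3 Optimality theory for estimation of the (in)direct effects

Let $\psi$ be either effect, and let $R_n=\inf_{\hat\psi}\sup_{P\in\mathcal M}E|\hat\psi-\psi|$. Let $d_*$ be the largest dimension of a rough block, and $d_{V*}$ the largest dimension of a rough block among $W$ and $A$. Empty maxima are zero, and $1/0=\infty$. With $s=\alpha+\beta$, define

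$$r=\min\Big\{\frac12,\ \ \frac{2s}{2s+d},\ \ \frac{4\beta}{4\beta+d_V},\ \ \frac{s}{d_*},\ \ \frac{2\beta}{d_{V*}}\Big\}. \tag{3}$$

**Theorem 1 (Minimax rate).** *For every $\epsilon>0$:*

*(a) $R_n\gtrsim n^{-r-\epsilon}$;*

*(b) $R_n\lesssim n^{-r+\epsilon}$, provided that*

$$(\alpha-\beta)\,d\,r<\alpha s. \tag{4}$$

*If $r$ is strictly smaller than the last two entries of (3), both statements hold with $\epsilon=0$.*

Since $dr<2s$, condition (4) holds in every dimension when $\alpha\le2\beta$. In particular it holds under a common smoothness. It also holds when $s\ge d/2$ or $d_*=d$, since then $dr\le s$.

The second entry of (3) comes from the interaction of the outcome regression with its weight $Q_j/\rho$. The third comes from the product of the conditional laws of $L$ and $Z$. No amount of smoothness in $m$ removes it, but it does not involve $d_L$ or $d_Z$.

The last two entries are the cost of roughness. The fourth is smaller than the second only if $d_*>d/2+s$, and the fifth is smaller than the third only if $d_{V*}>d_V/2+2\beta$. Thus roughness matters only when one block carries more than half of the relevant dimension.

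When the second entry is the smallest, (4) reads $d(\alpha-2\beta)<2\alpha s$. Apart from the case of equality, this is also necessary for the exponent to be $r$.

**Theorem 2 (Sharpness of the side condition).** *If $d(\alpha-2\beta)>2\alpha s$, then $R_n\gtrsim n^{-\tilde r}$, where*

$$\tilde r=\frac{3s}{2s+d(2-\beta/\alpha)}<\frac{2s}{2s+d}.$$

All proofs appear in the Supplementary Materials.

## 4 Efficient estimation and statistical inference

Split the sample into a fixed number of equal folds, one of which is a *pilot* fold. A *fresh* fold is one not otherwise used, and $P_{n,i}$ denotes the empirical measure of fold $i$.

A grid of side $h$ on a set of blocks consists of cubes in the continuous blocks and single points in the finite ones. Sides are always powers of $1/2$. If the grid has $k$ cells and $C(x)$ is the cell containing $x$, the *cell average* of a function $y(O)$ is

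$$\langle y\rangle(x)=k\,P_{n,i}\big[1\{X\in C(x)\}\,y(O)\big].$$

Let $\phi(x)$ be the vector of tensor Legendre polynomials on $C(x)$, of a fixed degree in each coordinate, orthonormal under the uniform law on the cell. Let $\pi$ be a weight bounded above and away from zero. The $L^2(\pi)$ projection onto piecewise polynomials is

$$\Pi f(x)=\phi(x)^\top G(x)^{-1}\,k\!\int_{C(x)}\phi f\pi,\qquad G(x)=k\!\int_{C(x)}\phi\phi^\top\pi .$$

Suppose that $\pi$ is the density, on the gridded blocks, of $y\,dP$ with $y=1$ or $y=t(A)$. Then $G$ is the mean of $\langle y\phi\phi^\top\rangle$. Let $\tilde G$ be the pilot version of this average, with eigenvalues clipped to a fixed positive interval containing those of $G$ in its interior. Let $\hat G_1,\dots,\hat G_J$ be versions from fresh folds. We estimate $G^{-1}$ by

$$\hat M=\sum_{j=0}^J\Big\{\prod_{i=1}^j\big(I-\tilde G^{-1}\hat G_i\big)\Big\}\tilde G^{-1}. \tag{5}$$

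We use (5) only on grids with $O(n^{1-\eta})$ cells, where $\eta>0$ is a small constant. Choose $h_0$ with $h_0^{-d}\asymp n^{1-\eta}$, and let $\ell=\lceil\max(\alpha,\beta)\rceil$.

### 4.1 An Efficient Estimator

With polynomials of degree $\ell$, set $\hat K(x,x')=k\,1\{x'\in C(x)\}\,\phi(x)^\top\hat M(x)\phi(x')$. Choose $h_1\le h_0$ with $h_1^{-d_V}\asymp n^{1-\eta}$. If $d_V=0$, grids in $V$ consist of points and terms involving $h_1$ are zero. Compute the following, each from its own fresh folds.

1. $\hat m(x)=P_{n,i}\hat K(x,X)Y$, with side $h_0$ and weight $p$.
2. The signed measure $\hat P_L(B\mid v)=P_{n,i}\hat K(v,V)1\{L\in B\}$, with side $h_1$ and the density of $V$ as weight.
3. The analogous measure $\hat P_Z(\cdot\mid v_j)$, with the density of $V_j$ as weight.
4. $\hat\nu(w)=P_{n,i}\hat K(w,W)$, with side $h_1$ and weight $\tau q_W$, which corresponds to $y=t(A)$.

Substitute these into (1), taking the outer expectation over one more fresh fold. Average over the cyclic rotations of the folds to obtain $\hat\theta_{j,\delta}$.

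To describe its limit, write $\omega=\nu(W)t(A)$ and

$$m_L(l,V)=\int m(V,l,z)\,dP(z\mid V_j),\qquad m_Z(z,V_j)=E\Big\{\omega\int m(V,l,z)\,dP(l\mid V)\,\Big|\,V_j\Big\}.$$

With $\xi(W)=E\{\omega\,m_L(L,V)\mid W\}$, put

$$D_j=\frac{Q_j}{\rho}(Y-m)+\omega\,m_L(L,V)+m_Z(Z,V_j)-E\{m_Z(Z,V_j)\mid V_j\}+(1-\omega)\xi(W). \tag{6}$$

Collecting terms shows that $D_j-\theta_{j,\delta}$ is the nonparametric efficient influence function of Hejazi et al. (2020, Theorem 2 and Lemma 2).

**Theorem 3 (Threshold for efficient estimation).** *Suppose $\alpha+\beta>d/2$ and $\beta>d_V/4$. For small enough $\eta$ and large enough $J$,*

$$\hat\theta_{j,\delta}=P_nD_j+o_P(n^{-1/2})$$

*uniformly over $\mathcal M$. The resulting estimators of $\psi_D$ and $\psi_I$ are asymptotically normal and attain the nonparametric efficiency bound. If $\alpha+\beta<d/2$ or $\beta<d_V/4$, no estimator of either effect is uniformly root-$n$ consistent.*

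For comparison, the usual nuisance rates are $n^{-\alpha/(2\alpha+d)}$ and $n^{-\beta/(2\beta+d)}$. With these, the product condition for the one-step and targeted estimators requires $\sqrt{\alpha\beta}>d/2$. When $\alpha=\beta$, this is twice the smoothness needed in Theorem 3.

### 4.2 A Rate-Optimal Estimator

Fix $r'\in(0,r]$ strictly below the last two entries of (3). If $\alpha\le\beta$, set $\hat m=0$. Otherwise take $\hat m$ from Section 4.1. Let $m_0$ be the mean of $\hat m$ given the pilot fold, and let $\sigma=(m-m_0)\rho$. Then

$$\theta_{j,\delta}=\int\frac{\sigma}{\rho}\,Q_j\,d\mu+\int m_0Q_j\,d\mu. \tag{7}$$

The *factors* are $\sigma$, $\rho$ and those displayed in (2). We treat the two integrals separately.

- For the first, use grids in $x$ and put $(d',s')=(d,s)$.
- For the second, use grids in $v$ and put $(d',s')=(d_V,2\beta)$. Absorb $q_L$ and $q_Z$ into the factors containing $l$ and $z$, and hold $(l,z)$ fixed when projecting.

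In each case choose $h\le h_0$ with $h\asymp\min(h_0,n^{-r'/s'})$, and define $U$ by $h^{-d'}\asymp n^{1+U}$. For $h'\ge h$, let $\Pi_{h'}$ be the projection of degree $2\ell$ and side $h'$ whose weight is the product of the $q_b$ over the gridded blocks.

Each factor $f$ is the $\mu$-density, on some set of blocks, of $y\,dP$, where $y$ is $1$, $t(A)$ or $Y-m_0(X)$. Its Gram matrix is the Kronecker product of the Gram matrices of those blocks. We therefore estimate $\Pi_{h'}f$ by

$$\phi^\top\Big(\bigotimes_b\hat M_b\Big)\langle y\phi\rangle. \tag{8}$$

Here $\hat M_b$ is (5) for a rough block and the identity otherwise, and $\hat m$ replaces $m_0$. In the second integral, $y$ also carries a point mass at $L$ or $Z$ when the factor involves that block, so that (8) is a signed measure in $l$ or $z$. For small $\eta$, the choice of $r'$ gives each rough block $O(n^{1-\eta})$ cells, although the whole grid may have nearly $n^2$.

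Each integral is estimated in four steps.

**Step 1.** Replace each factor $f$ by $\Pi_hf$.

**Step 2.** For each denominator $f$, form a pilot histogram $\tilde f$ of side $h_0$. This is $\langle y\rangle$ divided by the product of the marginal histograms of its rough blocks, clipped away from $0$ and $\infty$. Replace $1/\Pi_hf$ by $\tilde f^{-1}\sum_{i=0}^J(1-\Pi_hf/\tilde f)^i$.

**Step 3.** If $U>0$, take equally spaced *levels* $u$ from $0$ to $U$, at most $\eta$ apart. Level $u$ has a grid with $\asymp n^{1+u}$ cells, and level $U$ has side $h$. Write each $\Pi_hf$ as a sum of *bands*: its projection at level $0$ and the differences of successive projections. Expand the integrand into monomials in bands. Delete every monomial whose levels, omitting one largest, sum to more than $U$. If $U\le0$, treat $\Pi_hf$ as one band of level $0$ and delete nothing.

**Step 4.** Estimate each occurrence of a band using (8), with fresh folds for every average. Replace $m_0$ by $\hat m$. For each rough gridded block, replace $q_b$ in the integrating measure by a fresh series estimate $\phi^\top\langle\phi\rangle$ of side $h$, with degree at least that of the integrand.

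Add the two estimates and truncate to $[0,1]$ to obtain $\check\theta_{j,\delta}$.

**Theorem 4 (Risk bound).** *Under (4), for small enough $\eta$ and large enough $J$,*

$$\sup_{P\in\mathcal M}E|\check\theta_{j,\delta}-\theta_{j,\delta}|\lesssim n^{-r'}.$$

This gives Theorem 1(b).

## 5 Application to some study designs

The table gives the minimax exponent when the exposure is categorical and all blocks are rough. Condition (4) holds in every row, while the product condition $\sqrt{\alpha\beta}>d/2$ fails in every row.

| $\alpha$ | $\beta$ | $d_W$ | $d_L$ | $d_Z$ | $r$ | Limiting feature |
|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 | 1/2 | none (efficient) |
| 1 | 1 | 0 | 6 | 6 | 1/4 | total dimension |
| 1 | 1 | 0 | 0 | 12 | 1/6 | rough mediator |
| 1 | 1 | 10 | 0 | 2 | 1/5 | rough covariates |
| 20 | 1 | 3 | 10 | 10 | 1/2 | none (efficient) |
| 20 | 1 | 8 | 10 | 10 | 1/4 | rough covariates |

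The second and third rows have the same total dimension, and the design in which both $L$ and $Z$ are multivariate has the faster rate. In the last two rows the outcome regression is smooth enough that $d_L$ and $d_Z$ do not affect the exponent.

## 6 Discussion

Neither the mediator nor the intermediate confounder needs to be of low dimension for efficient estimation. Smoothness of the outcome regression can compensate for both. It cannot compensate for the dimension of the covariates and exposure, which requires $\beta\ge d_V/4$.

Several questions remain. We do not determine the exponent when (4) fails, which requires both $\alpha>2\beta$ and $\alpha+\beta<d/2$. Theorem 2 shows that a further term is needed there. When a rough block determines $r$, our bounds agree only up to a factor $n^{o(1)}$. We have treated exponential tilts and not modified treatment policies. Finally, our estimators use the smoothness levels and may need many folds. They establish what is attainable, and practical versions would need further work.

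## Supplementary Materials

### S1 Preliminary results

The eigenvalues of $G$ lie between the bounds of $\pi$. Hence $\Pi$ is bounded in the supremum norm. It also reproduces polynomials. If $f$ and $f'$ are within $O(h^\gamma)$ and $O(h^{\gamma'})$ of its range, then orthogonality gives

$$\|f-\Pi f\|_\infty\lesssim h^\gamma,\qquad \Big|\int f'(f-\Pi f)\pi\Big|\lesssim h^{\gamma+\gamma'}. \tag{9}$$

Consider a cell average of a bounded function over $O(n^{1-\eta})$ cells. By Bernstein's inequality it is uniformly within $n^{-\eta/3}$ of its mean, except with probability smaller than every power of $n$. In S2 and S3 we condition on a pilot fold for which this holds. The exceptional event is negligible, for Theorem 4 because the estimator is truncated. Independence of the folds gives

$$E\hat M=G^{-1}-(I-\tilde G^{-1}G)^{J+1}G^{-1}. \tag{10}$$

Taking $J$ large makes the last term smaller than any prescribed power of $n$.

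**Lemma 1 (Variance).** *Consider $N$ grids with $k_1\ge\dots\ge k_N$ cells, $N$ distinct folds, and a function $|F|\le1$. Then*

$$T=\int P_{n,1}\cdots P_{n,N}\Big[F(x,O_1,\dots,O_N)\prod_{i=1}^Nk_i1\{X_i\in C_i(x)\}\Big]dx$$

*satisfies $\operatorname{Var}T\lesssim n^{-1}\prod_{i\ge2}(1+k_i/n)$.*

*Proof.* $T$ is an $N$-sample U-statistic. Its variance is $\lesssim\sum_{S\ne\emptyset}n^{-|S|}ET_S^2$, where $T_S$ is the conditional mean of its kernel given $(O_i)_{i\in S}$. Since $p$ is bounded,

$$|T_S|\lesssim\int\prod_{i\in S}k_i1\{X_i\in C_i(x)\}\,dx .$$

The right side has bounded mean. It is at most $\prod_{i\in S}k_i/\max_{i\in S}k_i$, because $x$ must lie in the cell of each $X_i$. The term indexed by $S$ is therefore $\lesssim n^{-1}\prod_{i\in S,\,i>\min S}(k_i/n)$. ∎

### S2 Proof of Theorem 3

The impossibility statement is proved in S4. For the positive statement, first consider one assignment of folds.

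*Bias.* The estimator is multilinear in independent ingredients. By (10), its mean is, up to $O(n^{-1})$, expression (1) with $m$, $\nu$, $p(l\mid\cdot)$ and $p(z\mid\cdot)$ replaced by their projections. The last three are $\beta$-Hölder in the conditioning variables, uniformly in $l$ and $z$. For example, $p(l\mid v)=q_L\rho_{WAL}/\rho_{WA}$.

Expand in the four projection errors. Terms with two or more errors are $O(h_0^\alpha h_1^\beta+h_1^{2\beta})$. By (9), the term with only the error in $m$ is

$$\int(\Pi m-m)\,(Q_j/\rho)\,p=O(h_0^{s}).$$

In each other term, one error is integrated, under its own projection weight, against a $\min(\alpha,\beta)$-Hölder function. These functions are $\xi$, $\omega\,m_L(l,\cdot)$ and $m_Z(z,\cdot)$. By (9) the terms are $O(h_1^{\beta+\min(\alpha,\beta)})$. The bias is thus $O(h_0^s+h_1^{2\beta}+n^{-1})$, which is $o(n^{-1/2})$ for small $\eta$.

*Linearization.* The estimator is affine in each non-pilot empirical measure. Replace these measures by $P$ one at a time: first the outer fold, then the folds of $\hat P_L$, $\hat P_Z$, $\hat\nu$ and $\hat m$, in that order. This expresses the centered estimator as $\sum_i(P_{n,i}-P)\hat D_{(i)}$, where the function $\hat D_{(i)}$ is independent of fold $i$. By conditional Chebyshev inequalities, we may replace each $\hat D_{(i)}$ by its uniform limit in probability, at a cost of $o_P(n^{-1/2})$.

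Four facts identify these limits. They hold uniformly over $\mathcal M$, whichever folds have already been replaced.

(i) By Bernstein's inequality and (9), $\hat M-G^{-1}$, $\hat m-m$ and $\hat\nu-\nu$ tend uniformly to zero.

(ii) With probability tending to one, $\hat P_L$ and $\hat P_Z$ have uniformly bounded total variation. Their values on each fixed set converge uniformly in the conditioning variable. Approximating $m$ by step functions on a fixed grid shows that integrals of $\hat m$ against either or both measures converge uniformly.

(iii) The exact kernel $K$, built with $G^{-1}$, is supported on a shrinking cell. It satisfies $\int K(x,x')\pi(x)dx=1$ and $\int|K(x,x')|\pi(x)dx\lesssim1$. Hence $\int f(x)K(x,x')\pi(x)dx\to f(x')$ uniformly over equicontinuous families of $f$.

(iv) The derivative of (5) in $\hat G_1$, in direction $B$, is $-G^{-1}BG^{-1}+o_P(\|B\|)$. For $i\ge2$ the derivative in $\hat G_i$ is $o_P(\|B\|)$, since every term contains $I-\tilde G^{-1}\hat G_1$ or its mean.

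By (iv), an observation at $x'$ in a first Gram fold contributes $-y\,K(x,x')K(x',x'')$ to the kernel, to leading order. Later Gram folds have limit zero. Facts (i)–(iii) now give the remaining limits. The outer fold gives $\omega E(m_L\mid V)$, and the others are as follows.

| Ingredient | Fold used in items 1–4 | First Gram fold |
|---|---|---|
| $\hat P_L$ | $\omega\,m_L$ | $-\omega E(m_L\mid V)$ |
| $\hat P_Z$ | $m_Z$ | $-E(m_Z\mid V_j)$ |
| $\hat\nu$ | $\xi$ | $-\omega\xi$ |
| $\hat m$ | $(Q_j/\rho)Y$ | $-(Q_j/\rho)m$ |

For the last row, all other ingredients have already been replaced by their means. The estimator is then $\int\hat m\,\bar H\,p$, with $\bar H\to Q_j/\rho$ uniformly.

The limits sum to (6). Under cyclic rotation each fold takes each role once, so the average is $P_nD_j+o_P(n^{-1/2})$. ∎

### S3 Proof of Theorem 4

For both integr, $h^{s'}\lesssim n^{-r'}$. If $U>0$, then $U=r'd'/s'-1$, which does not depend on $\eta$. Since $r'\le2s'/(2s'+d')$,

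$$U\le1-2r'<1. \tag{11}$$

For the first integral, (4) gives $(\alpha-\beta)U<\beta$ when $U>0$. For small $\eta$ it also gives

$$\|m-m_0\|_\infty\lesssim h'^{\,\alpha-\beta}\qquad(h\le h'\le h_0). \tag{12}$$

Indeed, (12) is trivial when $\alpha\le\beta$. Otherwise $\|m-m_0\|_\infty\lesssim h_0^\alpha$ by (9) and (10), and $\alpha(1-\eta)/d>(\alpha-\beta)r'/s$.

*Error of Step 1.* Let $f$ be $\beta$-Hölder. On a cell of side $h'\in[h,h_0]$, let $T_m$ and $T_f$ be Taylor polynomials of $m$ and $f$. By (12),

$$(m-m_0)f-(T_m-m_0)T_f=(m-m_0)(f-T_f)+(m-T_m)T_f=O(h'^{\,\alpha}).$$

The subtracted function is a polynomial of degree at most $2\ell$ in each coordinate. Thus (9) applies to $(m-m_0)f$, and in particular to $\sigma$, with exponent $\alpha$.

Expand the first integrand of (7) in the projection errors. In the linear terms, the error in $\sigma$ has a $\beta$-Hölder coefficient, and each other error has a coefficient of the form $(m-m_0)f$. All these terms integrate to $O(h^s)$ by (9). The integrand is linear in $\sigma$, so the remainder is

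$$O\big(h^{\alpha+\beta}+\|\sigma\|_\infty h^{2\beta}\big)=O(h^s).$$

For the second integral, fix $(l,z)$. Each error is $O(h^\beta)$. Each linear coefficient is the bounded piecewise polynomial $m_0$ times a $\beta$-Hölder function of $v$. By (9), the total error is $O(h^{2\beta})$.

*Error of Step 2.* We have $|1-\Pi_hf/\tilde f|\lesssim h_0^\beta+n^{-\eta/3}$. The error is $O(n^{-1})$ for large $J$. The integrand is now a piecewise polynomial of fixed degree in the gridded variables.

*Error of Step 3.* All bands are bounded. A band at level $u>0$ has size $O(n^{-\gamma(1+u-\eta)/d'})$, with $\gamma=\alpha$ for $\sigma$ and $\gamma=\beta$ otherwise. If $\alpha>\beta$, this bound also holds for the level-$0$ band of $\sigma$, since $\|\sigma\|_\infty\lesssim h_0^\alpha$.

Consider a deleted monomial. Let $u_0$ be the level of $\sigma$, and let $u_1\ge\dots\ge u_N>0$ be the positive levels of the other factors. No level exceeds $U$, so deletion requires at least three positive levels. Write the resulting bound on the monomial as $n^{-e/d'}$. We show that $e\ge s'(1+U)$ for small $\eta$.

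*Case 1: $\sigma$ is absent, or $\alpha\le\beta$ and $u_0=0$.* Then $N\ge3$ and $s'\le2\beta$. By (11),

$$e\ge\beta(3-3\eta+U)\ge2\beta(1+U).$$

In the remaining cases $\sigma$ contributes $\alpha(1+u_0-\eta)$ to $e$.

*Case 2: $N=2$.* Deletion implies $u_0+u_2>U$. Therefore

$$e\ge(\alpha+2\beta)(1-\eta)+\alpha u_0+2\beta u_2\ge(\alpha+2\beta)(1-\eta)+\min(\alpha,2\beta)\,U.$$

At $\eta=0$ the right side exceeds $s(1+U)$ by $\beta-\max(\beta,\alpha-\beta)U>0$.

*Case 3: $N\ge3$.* Here $e\ge(\alpha+3\beta)(1-\eta)+\min(\alpha,\beta)U$. At $\eta=0$ this exceeds $s(1+U)$ by $2\beta-\max(\alpha,\beta)U$. That is positive because $U<1$ and $\alpha U=(\alpha-\beta)U+\beta U<2\beta$.

These restrictions on $\eta$ do not involve $J$. The number of monomials is fixed, so the error is $O(h^{s'})$.

*Error of Step 4.* By (10), each estimated band has bias $O(n^{-1})$. The series estimate of $q_b$ has mean equal to the unweighted projection of $q_b$, which integrates the polynomial integrand exactly. By independence of the folds, this step has bias $O(n^{-1})$.

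For the variance, condition also on $\hat m$. Expanding (5) and (8) writes each retained monomial as a fixed number of statistics of the form in Lemma 1, with $|F|\lesssim1+\|\hat m\|_\infty$. The Gram and marginal-density averages have $O(n)$ cells. A band at level $u$ contributes one further average, with $O(n^{1+u})$ cells. By the deletion rule and (11), the conditional variance is

$$\lesssim(1+\|\hat m\|_\infty)^2\,n^{-1+\max(U,0)}\le(1+\|\hat m\|_\infty)^2\,n^{-2r'}.$$

Bernstein's inequality and a deterministic polynomial bound on $\hat m$ give $E\|\hat m\|_\infty^2=O(1)$.

Finally, the conditional mean is a constant plus $\int\hat mF_0\,dx$, where $F_0$ is fixed and bounded because the averaged projection kernels have bounded integrals in both arguments. All averages in $\hat m$ have $O(n)$ cells, so this mean has variance $O(n^{-1})$ by Lemma 1. ∎

### S4 Proof of Theorem 1(a)

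We construct two priors on $\mathcal M$. Under one, $\psi\ge\Delta$ with probability tending to one, and under the other, $\psi\le-\Delta$. We arrange that the mixture laws of the sample are within total variation $1/4$. Any estimator yields a test through its sign. Hence, for large $n$, it errs by at least $\Delta$ with probability at least $1/4$ at some $P\in\mathcal M$. This proves Theorem 1(a) together with the last statement of Theorem 3.

**Lemma 2 (Mixtures).** *Suppose the sample space contains $k$ disjoint cells, each of fixed probability $O(1/k)$, and the law outside them is fixed. Within each cell, let the conditional density $f_z$ be bounded above and away from zero. Let the parameters $z$ be independent across cells, with density $1\pm\kappa(z)$ relative to a base law. Put*

$$\Delta_N(o_1,\dots,o_N)=E_{\rm base}\Big\{\kappa(z)\prod_{i=1}^Nf_z(o_i)\Big\}.$$

*For a constant $c_1$, the squared Hellinger distance between the two mixtures is at most*

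$$k\sum_{N\ge1}\frac{(c_1n/k)^N}{N!}\max_{\rm cells}\|\Delta_N\|_2^2 .$$

*Proof.* The cell labels of the observations have the same law under both mixtures. Given the labels, different cells are independent. A cell with $N$ observations has densities $\bar f_N\pm\Delta_N$, with $\bar f_N\ge c_2^N$ for some $c_2>0$. Their squared Hellinger distance is at most $2\int\Delta_N^2/\bar f_N$. Sum over cells by subadditivity. A cell of probability $p_C$ holds $N$ observations with probability at most $(np_C)^N/N!$. ∎

*Common ingredients.* Take $Y$ binary. For each block choose a smooth function $\zeta_b$ of mean zero. Require $\zeta_b=1$ on $[0,1/4]^{d_b}$ for a continuous block, and at one designated point for a finite block. Put $\rho_0=1+c_0\zeta_A\zeta_Z$ and $\tau_0=\int t$. Define

$$\Gamma=\rho_0-t/\tau_0\quad\text{for }\psi_D,\qquad \Gamma=(1-\rho_0)\,t/\tau_0\quad\text{for }\psi_I .$$

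Choose $c_0>0$ small, and such that $\Gamma\ne0$ at the point formed by the origins and the designated points.

If $q=1$ and $\rho$ has the same proper marginals as $\rho_0$, then (2) gives

$$\psi=\int(m-\tfrac12)\,\Gamma\,d\mu. \tag{13}$$

For small $c$, the two laws with $\rho=\rho_0$ and $m=\frac12\pm cn^{-1/2}\Gamma$ have $n$-sample Kullback–Leibler divergence $O(c^2)$. This gives the bound $n^{-1/2}$. It remains to treat the entries of (3) that are less than $1/2$.

Let $S$ be a set of continuous blocks, of total dimension $d_S$. Tile $[0,1/4]^{d_S}$ by $k\asymp h^{-d_S}$ cubes $C$ of side $h$. Fix a nonzero smooth function of integral zero, compactly supported in $(0,1/2)$. Let $\chi_C$ be the product of its copies over the coordinates, translated and dilated to $C$.

Each cube has parameters $(\varepsilon_1,\varepsilon_2,\vartheta)\in\{\pm1\}^2\times[0,\pi]$. Their prior densities relative to the uniform law are $1\pm\varepsilon_1\varepsilon_2\cos(J'\vartheta)$. We use two versions.

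- *Smooth version.* Take $J'=0$, $\lambda=1$ and $q=1$.
- *Rough version.* Take $S=\{b\}$ with $b\in\mathcal R$, and $\lambda=1+\frac12\cos\vartheta$. Let $q_b=\lambda$ on a half of $C$ containing the support of $\chi_C$, and $q_b=2-\lambda$ on the other half. Outside the cubes, and for other blocks, let $q_b=1$.

In both versions $\chi_C$ and $\zeta_b$ integrate to zero against $\mu$ in each block on which they depend. Moreover $E_\pm(\varepsilon_1\varepsilon_2/\lambda)=\pm\gamma_0$ with $\gamma_0\ne0$. In the smooth version $\gamma_0=1$, and in the rough version

$$\gamma_0=\frac1\pi\int_0^\pi\frac{\cos(J'\vartheta)}{1+\frac12\cos\vartheta}\,d\vartheta=\frac2{\sqrt3}(\sqrt3-2)^{J'}.$$

In the two constructions below, each event $\{X_S\in C\}$ has fixed probability. The density of $O$ on it is affine in $(\cos\vartheta,a_1\varepsilon_1,a_2\varepsilon_2)$, with bounded coefficients. A monomial contributes to $\Delta_N$ only if it contains both signs and at least $J'$ copies of $\cos\vartheta$. Thus $\Delta_N=0$ for $N<J'+2$, and $|\Delta_N|\le c_3^Na_1a_2$ otherwise. For $k\ge n$, Lemma 2 bounds the squared Hellinger distance by

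$$O\big\{k\,(a_1a_2)^2\,(n/k)^{J'+2}\big\}. \tag{14}$$

*First construction.* Put $B_C=\chi_C\prod_{b\notin S}\zeta_b$, $a_1=ch^\beta$ and $a_2=ch^\alpha$. On $C$, set

$$\rho=\rho_0+\frac{a_1\varepsilon_1B_C}{\lambda},\qquad (m-\tfrac12)\rho=\frac{a_2\varepsilon_2\Gamma B_C}{\lambda}.$$

Outside the cubes let $\rho=\rho_0$ and $m=1/2$. The $i$th derivatives of $\rho-\rho_0$ and $m-1/2$ are $O(ch^{\beta-i})$ and $O(ch^{\alpha-i})$. The marginal densities are the $q_b$. Hence the law is in $\mathcal M$ for small $c$. The density of $O$ on $C$ is

$$\tfrac12q\rho_0+\tfrac12a_1\varepsilon_1B_C+(2y-1)a_2\varepsilon_2\Gamma B_C,$$

which has the required affine form.

The proper marginals of $\rho$ are those of $\rho_0$. The only possible departure from (13) is that $\tau=\int t\,d\mu_A$ changes when $q_A$ is perturbed. In that case $\tau-\tau_0$ is a sum of $k$ independent centered terms of size $O(1/k)$. So (13) holds up to $O_P(a_2k^{-1/2})$.

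Cube $C$ contributes to (13) the amount

$$a_2\varepsilon_2\int\frac{\Gamma^2B_C}{\rho_0}-a_1a_2\frac{\varepsilon_1\varepsilon_2}{\lambda}\int\frac{\Gamma^2B_C^2}{\rho_0^2}+O(a_1^2a_2/k).$$

These contributions are independent and of size $O(a_2/k)$. The sum $\sum_C\int\Gamma^2B_C^2/\rho_0^2$ has a positive limit $c_4$ as $h\to0$. If $s<d_S/2$, then $k^{-1/2}=o(a_1)$, and therefore

$$\psi=\mp\gamma_0c_4\,a_1a_2\{1+o_P(1)\}.$$

*Second construction.* Let $S\subseteq\{W,A\}$, $B_C=\chi_C\prod_{b\in\{W,A\}\setminus S}\zeta_b$ and $a_1=a_2=ch^\beta$. Take $m=\frac12+c_0\zeta_L\zeta_Z$ everywhere. Let $\rho=1$ outside the cubes, and on $C$ set

$$\rho=1+a_1B_C(\varepsilon_1\zeta_L+\varepsilon_2\zeta_Z)/\lambda .$$

Again the law is in $\mathcal M$ and has the required affine form. Now $\rho_{WA}=\rho_{WZ}=1$, so $\theta_{2,\delta}=1/2$, whereas

$$\theta_{1,\delta}=\frac12+\frac{c_0a_1^2}{\tau}\Big(\int\zeta_L^2\Big)\Big(\int\zeta_Z^2\Big)\sum_C\frac{\varepsilon_{1C}\varepsilon_{2C}}{\lambda_C}\int tB_C^2 .$$

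This also holds at $\delta=0$. By Chebyshev's inequality, each effect is of order $a_1a_2$ with probability tending to one, with opposite signs under the two priors.

*Choice of resolution.* Let $s'=s$ in the first construction and $s'=2\beta$ in the second. The separation is of order $h^{s'}$. The relevant entry of (3) is less than $1/2$ exactly when $s'<d_S/2$.

In the smooth version, let $S$ contain all eligible continuous blocks, so that $d_S$ is $d$ or $d_V$. Take $h\asymp n^{-2/(2s'+d_S)}$. Then $k\ge n$ eventually, and (14) is $O(c^4)$. This gives the second and third entries of (3), with $\epsilon=0$.

In the rough version, choose a block of dimension $d_*$ or $d_{V*}$. Take $k\asymp n^{1+\epsilon'}$ and a fixed $J'>1/\epsilon'$. Then (14) tends to zero, and the separation is of order $n^{-s'(1+\epsilon')/d_S}$. Since $\epsilon'>0$ is arbitrary, this gives the last two entries. ∎

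### S5 Proof of Theorem 2

Use $\rho_0$, $\Gamma$ and the functions $B_C$ of the first construction. Take $q=1$, and let $S$ contain all continuous blocks. We use coarse cubes $C$ of side $H$, subdivided into fine cubes $C'$ of side $h$, where

$$h\asymp n^{-3/\{2s+d(2-\beta/\alpha)\}},\qquad H\asymp h^{1-\beta/\alpha}.$$

The hypothesis is $d(1-2\beta/\alpha)>2s$. It is equivalent both to $nH^d\to0$ and to the stated inequality for $\tilde r$.

Give each coarse cube two signs with prior density $1\pm\varepsilon_1\varepsilon_2$. Give each fine cube an independent uniform sign $\varepsilon_{C'}$. With $a_1=ch^\beta$ and $a_2=cH^\alpha$, set on $C$

$$\rho=\rho_0+a_11\{\varepsilon_1=1\}\sum_{C'\subset C}\varepsilon_{C'}B_{C'},\qquad (m-\tfrac12)\rho=a_2\varepsilon_2\Gamma B_C^2 .$$

To check the smoothness of $m$, write $1/\rho=1/\rho_0+(1/\rho-1/\rho_0)$. The two resulting parts of $m-1/2$ have $i$th derivatives $O(a_2H^{-i})$ and $O(a_1a_2h^{-i})$. Since $a_1a_2\asymp c^2h^\alpha$, the law is in $\mathcal M$ for small $c$. The proper marginals of $\rho$ are unchanged, so (13) holds.

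Averaging over the signs gives

$$E_\pm\psi=\pm\frac{a_2}{2}\sum_C\sum_{C'\subset C}\int\Gamma^2B_C^2\Big(\frac{\rho_0}{\rho_0^2-a_1^2B_{C'}^2}-\frac1{\rho_0}\Big).$$

Its magnitude is of order $a_2a_1^2\asymp h^s$. The coarse cubes are independent, so the standard deviation of $\psi$ is $O(a_2H^{d/2})$. This is $o(a_2a_1^2)$, because $d(1-\beta/\alpha)>2s>4\beta$.

Apply Lemma 2 to the coarse cubes. A monomial contributing to $\Delta_N$ must contain $a_2\varepsilon_2$. It must also depend on $\varepsilon_1$ after the fine signs are averaged. That requires two further observations in the same fine cube, each contributing a factor $a_1$. Hence $\Delta_N=0$ for $N<3$, and

$$\|\Delta_N\|_2^2\le c_5^N(a_2a_1^2)^2(h/H)^d\qquad(N\ge3).$$

The squared Hellinger distance is therefore

$$O\big\{H^{-d}(nH^d)^3(a_2a_1^2)^2(h/H)^d\big\}=O\big(c^6n^3h^{2s+d}H^d\big)=O(c^6).$$

For small $c$, the testing argument of S4 gives $R_n\gtrsim h^s\asymp n^{-\tilde r}$. ∎
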